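# Why the Logarithm? A Sharp Penalty Threshold and an Exact Starvation Law for Top-Two Sampling in Bernoulli Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-two rule $\beta$-EB-TCI adds the logarithm of an arm's pull count to its challenger index. Known guarantees do not single out this penalty: with distinct means, the rule is asymptotically $\beta$-optimal with or without it. We show that tied arms make the logarithm an exact threshold. A logarithmic penalty gives every optimal arm a linear number of pulls on every Bernoulli instance. Under any slower penalty that is concave in the log-count, all but two of $K$ identical arms are starved. For three arms we find the limit law, which after a change of clock depends on neither the penalty, $\beta$, nor the common mean. Without a penalty, the starved arm has $t^{R}$ pulls, where asymptotically $\mathbb P(R>x)=\bigl(\frac{2-2x}{2+x}\bigr)^{1/3}$, and a classical test declares it inferior with probability tending to one. The law also governs stopping. If one arm exceeds two tied arms by a small gap $\Delta$, the unpenalized rule needs $\Delta^{-2/R}$ samples on about one third of its runs.

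## 1 Introduction

In fixed-confidence best-arm identification, a learner samples $K$ arms until it can name the best one with error probability at most $\delta$. Top-two rules choose each sample by tossing a $\beta$-coin between a leader and a challenger. In $\beta$-EB-TC, the leader is the empirical best arm, and the challenger is the arm against which the evidence is weakest. In $\beta$-EB-TCI, that evidence is first increased by the logarithm of the arm's pull count [9].

Both rules are asymptotically $\beta$-optimal when the means are distinct [9], yet they behave very differently. Nguyen and Dam [14] prove that the penalized rule samples every arm linearly often once a unique best arm has become the permanent leader. When they remove the penalty on the instance $(0.60,0.56,0.56,0.56)$, $12.8\%$ of their runs reach the simulation cap.

A hard instance spends a long time before stabilization, during which its arms look identical. This suggests a question. *How large must the count penalty be to keep indistinguishable arms in play, and what happens when it is smaller?*

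The penalty must be logarithmic. For three identical arms and no penalty, our main result reads

$$
\lim_{t\to\infty}\mathbb P\Bigl(\min_j N_{t,j}>t^{x}\Bigr)=\Bigl(\frac{2-2x}{2+x}\Bigr)^{1/3},\qquad 0<x<1 .
$$

This law has no atom at zero. Starvation therefore does not come from a few unlucky initial draws, and the starved arm typically already has polynomially many samples.

The mechanism is a competition between two kinds of extreme fluctuation. An arm is *trapped* when its standardized mean dips unusually low. It is *released* when the two remaining arms appear, by chance, to differ by even more. Each release moves the lagging arm forward until it catches up or meets a deeper trap.

**Contributions.**

1. **A sharp threshold.** Logarithmic penalties keep every optimal arm at a linear count, uniformly over instances (Theorem 5.1). Slower penalties keep only two of $K$ identical arms, and we determine the scale of the deficit (Theorem 5.2).
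2. **An exact law.** For three arms, one explicit distribution describes every sublogarithmic penalty. The starved arm's standardized mean diverges at an explicit rate (Theorem 5.3).
3. **Stopping times under a unique best arm.** With one best arm slightly above $K-1$ tied arms, the unpenalized rule is slower than the penalized rule by more than any polylogarithmic factor. This happens with limiting probability at least $1-2/K-2\delta$. For $K=3$ we obtain the law of the polynomial slowdown, to within $2\delta$ (Theorem 6.1).

Section 3 fixes the setting, Section 4 states the tools, and Sections 5 and 6 give the results. The appendices contain all proofs.

## 2 Related Work

**Top-two methods.** Russo [17] introduced top-two sampling. Jourdan et al. [9] introduced both rules above, adapting the penalty from IMED [8]. They report that the unpenalized rule performs poorly with equal means. The idea that two equal arms can keep an unlucky third arm waiting comes from that work, and it also underlies the index-comparison barrier in [14]. Bandyopadhyay et al. [2] use the same penalty together with forced exploration. The guarantees in these papers assume a unique best arm, and they give no necessary rate for the penalty. Balagopalan et al. [1] study rare, very long runs of identification algorithms. The slow runs found here keep a constant probability as the gap vanishes.

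**Allocation among tied arms.** The closest limit theorems concern regret minimization. Kalvit and Zeevi [10] show that UCB splits its pulls evenly among tied arms. Han [7] proves that Thompson sampling gives them random positive shares and non-Gaussian standardized means. Wang et al. [18] quantify the bias of inference on tied optimal arms. In these results the counts are linear and the standardized means are tight. Both properties fail below our threshold.

**Extremes and concentration.** We use the Darling–Erdős passage from normalized sums to an Ornstein–Uhlenbeck process [4], together with Pickands' tail formula [15]. Robbins and Siegmund [16] showed that a two-sample Gaussian contrast is a time-changed Brownian motion under translation-invariant sampling. Lemma E.1 is our substitute for that fact. The language of traps is borrowed from aging models [3].

## 3 Problem Setting and Algorithm

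### 3.1 Evidence Statistics and Sampling Rule

There are $K\ge3$ Bernoulli arms with means $\mu\in(0,1)^K$. At time $t$, meaning after $t$ pulls, arm $j$ has count $N_{t,j}$ and empirical mean $\widehat\mu_{t,j}$. The ordered counts are $N_{t,(1)}\ge\dots\ge N_{t,(K)}$. With $d$ the Bernoulli Kullback–Leibler divergence, let

$$
W_t(i,j)=\inf_{x\le x'}\bigl\{N_{t,i}\,d(\widehat\mu_{t,i},x)+N_{t,j}\,d(\widehat\mu_{t,j},x')\bigr\}.
$$

If $\widehat\mu_{t,i}\ge\widehat\mu_{t,j}$, the infimum is attained with $x=x'$ equal to the pooled mean.

A *penalty* is a nondecreasing, concave, $C^1$ function $g:[0,\infty)\to[0,\infty)$, applied to the log-count. The rule first pulls each arm once. At time $t\ge K$, the leader $B_t$ maximizes $\widehat\mu_{t,j}$, and the challenger minimizes

$$
P_t(j)=W_t(B_t,j)+g(\log N_{t,j}),\qquad j\ne B_t .
$$

An independent coin $U_{t+1}\sim\mathrm{Ber}(\beta)$, with $0<\beta<1$, selects the leader if $U_{t+1}=1$ and the challenger otherwise. Ties are broken by a fixed rule or by independent randomization, which we reveal together with the coins. The choice $g(r)=r$ gives $\beta$-EB-TCI, and $g=0$ gives $\beta$-EB-TC.

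The generalized likelihood-ratio stopping time [6], with the threshold of [9, 14], is

$$
\tau_\delta=\inf\Bigl\{t\ge K:\ \min_{j\ne B_t}W_t(B_t,j)>\log\tfrac{K-1}{\delta}+2\log(1+t/2)+2\Bigr\}.
$$

Statements about counts refer to the sampling rule run without stopping.

### 3.2 The Penalty Clock

Put $L=\log t$ and

$$
\kappa=\lim_{r\to\infty}g'(r),\qquad \Phi(r)=\int_0^re^{g(u)}\,du,\qquad \Lambda=\Phi(L)e^{-g(L)} .
$$

We call the penalty *logarithmic* if $\kappa>0$ and *sublogarithmic* if $\kappa=0$. Always $\Lambda\le L$, and $\Lambda\to\infty$ when $\kappa=0$.

## 4 Counting and Boundary-Crossing Tools

Let $\beta_0=\min\{\beta,1-\beta\}$, $C_0=4K/\beta_0$ and $c_0=1/(2C_0)$. Let $T(n)$ be the total number of times at which the leader or the challenger has at most $n$ pulls.

**Lemma 4.1 (Two arms have linear counts).** On every instance, $\mathbb P(T(n)\ge C_0n)\le e^{-Kn}$ for $n\ge1$. If $s\ge2K$ and $T(c_0s)<s/2$, then at some time before $s$ the leader and the challenger both have more than $c_0s$ pulls.

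The next bound is of a classical type [11, 12]. We need its exact power of $y$.

**Lemma 4.2 (Deviations in a box of counts).** Fix an instance, an adaptive sampling rule, a set $A$ of one or two arms, and numbers $u_j\ge1$. For $y\ge1$ and a universal constant $C$,

$$
\mathbb P\Bigl(\exists s:\ N_{s,j}\in[u_j/e,u_j]\ \forall j\in A,\ \ \sum_{j\in A}N_{s,j}\,d(\widehat\mu_{s,j},\mu_j)\ge y\Bigr)\le Cy^{|A|/2}e^{-y}.
$$

Define $\lambda(y)=\sqrt{y/(4\pi)}\,e^{-y}$.

**Lemma 4.3 (Exact crossing rate).** Fix $p\in(0,1)$, and let each $\xi_u$ be a standardized $\mathrm{Ber}(p)$ variable independent of the past. Let $M_k=\sum_{u\le k}a_u\xi_u$ have predictable weights with $|a_u|\in\{0\}\cup[\beta_0,1]$, and suppose $Q_k=\sum_{u\le k}a_u^2\to\infty$. As $y\to\infty$, uniformly over the weights, $\ell\in[y/3,3y]$ and $q\ge e^{y^2}$,

$$
\mathbb P\bigl(\exists k:\ q\le Q_k\le qe^{\ell},\ M_k\ge\sqrt{2yQ_k}\bigr)=(1+o(1))\,\ell\,\lambda(y).
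$$

## 5 The Threshold and the Starvation Law

**Theorem 5.1 (Logarithmic penalties keep every optimal arm).** If $\kappa>0$, there is $C=C(K,\beta,\kappa)$ such that, for every instance, every arm $j$ of maximal mean, every $t\ge K$ and every $u\in(0,1]$,

$$
\mathbb P(N_{t,j}\le ut)\le Cu^{\kappa}\log(e/u).
$$

No gap or uniqueness is assumed (Appendix B). By Kolmogorov's inequality, the standardized means of the optimal arms are then tight.

**Theorem 5.2 (Sublogarithmic penalties keep only two arms).** Let $\kappa=0$ and $\mu=(p,\dots,p)$. Then $\mathbb P(N_{t,(2)}>c_0t)\to1$, whereas for every $k\ge3$,

$$
\frac{\log\log(t/N_{t,(k)})}{\log\Lambda}\longrightarrow1\quad\text{in probability}.
$$

Thus, for every $K\ge3$, the ratio $t/\min_jN_{t,j}$ on identical arms is tight **if and only if** the penalty is logarithmic (Appendix D).

**Theorem 5.3 (Exact law for three arms).** Let $\kappa=0$ and $\mu=(p,p,p)$. Then

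$$
\frac{\Phi(\log N_{t,(3)})}{\Phi(\log t)}\ \Longrightarrow\ R,\qquad \mathbb P(R>x)=\Bigl(\frac{2-2x}{2+x}\Bigr)^{1/3},\quad 0\le x\le1 .
$$

If $J$ is the least-sampled arm at time $t$, then in probability

$$
\frac{\sqrt{N_{t,J}}\,(\widehat\mu_{t,J}-p)}{\sqrt{2p(1-p)\log\Lambda}}\to-1,\qquad \frac{W_t(B_t,J)}{\log\Lambda}\to1 .
$$

Appendix E gives the proof. Three special cases are the following.

| Penalty $g(r)$ | Limit law |
|---|---|
| $0$ | $\log N_{t,(3)}/\log t\Rightarrow R$ |
| $a\log(1+r)$, $a>0$ | $\log N_{t,(3)}/\log t\Rightarrow R^{1/(1+a)}$ |
| $(1+r)^\gamma$, $0<\gamma<1$ | $\gamma(\log t)^{\gamma-1}\log(t/N_{t,(3)})\Rightarrow-\log R$ |

Without a penalty, some arm is below the exploration guard $\sqrt{t/K}$ of [14] with limiting probability $1-(2/5)^{1/3}\approx0.263$.

The last limit in the theorem concerns inference. Suppose the two-sample likelihood-ratio test is applied to each pair of arms once, at a prespecified time $t$. With any fixed critical value, some test rejects equality with probability tending to one.

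## 6 Stopping Times Under a Unique Best Arm

Let $\mathbb P_\Delta$ be the law under which a uniformly chosen arm has mean $p+\Delta$ and the others have mean $p$. The characteristic time of this instance is of order $\Delta^{-2}$.

**Theorem 6.1 (Cost of removing the penalty).** Fix $K,p,\beta,\delta$, and let $\Delta\downarrow0$.

(a) If $g(r)=r$, there is a constant $M$ with $\mathbb P_\Delta\bigl(\tau_\delta\le M\Delta^{-2}\log(1/\Delta)\bigr)\to1$.

(b) If $g=0$, then for every $\gamma\in(0,1)$,

$$
\liminf\mathbb P_\Delta\bigl(\tau_\delta>\Delta^{-2}e^{(\log(1/\Delta))^{\gamma}}\bigr)\ge1-\tfrac2K-2\delta .
$$

(c) If $g=0$ and $K=3$, then for every $\theta>1$, all limit points of $\mathbb P_\Delta(\tau_\delta>\Delta^{-2\theta})$ lie in $[\psi(\theta)-2\delta,\ \psi(\theta)]$, where

$$
\psi(\theta)=\frac13\Bigl[1-\Bigl(\frac{2\theta-2}{2\theta+1}\Bigr)^{1/3}\Bigr].
$$

For example, $\psi(2)\approx0.088$, so for small $\delta$ almost $9\%$ of runs take more than the square of the characteristic time. The ablation instance of [14] belongs to this family with $K=4$, although an asymptotic theorem does not predict its observed cap rate. The proof is in Appendix F.

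## 7 Conclusion

Among penalties concave in the log-count, the logarithm is exactly what keeps tied arms at linear counts. Below it, a top-two rule retains only two arms, and for three arms one explicit law describes both the allocation and the delay in stopping. The exact law for $K\ge4$ remains open. Our error terms decay as powers of $\log\Lambda\le\log\log t$, so we make no claim about numerical accuracy at practical horizons.

# Appendix

## A Ingredients from Prior Work

Apart from textbook inequalities and Skorokhod embedding, we use three results.

**Gaussian maxima** ([15]; [13, Theorem 12.2.9]). If $X$ is the centered stationary Gaussian process with covariance $e^{-|r|/2}$, then for fixed $\ell>0$,

$$
\mathbb P\bigl(\max_{[0,\ell]}X\ge\sqrt{2y}\bigr)\sim\ell\lambda(y)\qquad(y\to\infty).\tag{A.1}
$$

**Poisson limits** ([5, Theorem 3.1]). Consider an array of events $E_{m,l}\in\mathcal G_{m+1}$, where $(\mathcal G_m)$ is a filtration and, for each $m$, the finitely many $E_{m,l}$ are disjoint. Suppose that $\sum_m\mathbb P(E_{m,l}\mid\mathcal G_m)\to a_l$ and $\max_m\mathbb P(E_{m,l}\mid\mathcal G_m)\to0$ in probability. Then the counts $\sum_m\mathbf 1_{E_{m,l}}$ converge in law to independent Poisson variables with means $a_l$.

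**Error control** ([9, Lemma 2]; [14, Appendix B]). With a unique best arm and any sampling rule, the probability of stopping with a wrong leader is at most $\delta$.

## B Proofs of the Tools and of Theorem 5.1

**Proof of Lemma 4.1.** At each time counted by $T(n)$, the next pull goes to an arm with at most $n$ pulls with conditional probability at least $\beta_0$. There are at most $Kn$ such pulls. Chernoff's bound gives

$$
\mathbb P(T(n)\ge C_0n)\le\mathbb P\bigl(\mathrm{Bin}(\lceil C_0n\rceil,\beta_0)\le Kn\bigr)\le e^{-Kn}.
$$

The second claim holds because $[K,s)$ contains at least $s/2$ times. ∎

**Proof of Lemma 4.2.** We apply Ville's inequality to a grid of alternatives. For arm $j$, put $k=\lceil\sqrt{u_j}\rceil$ and use the means $\sin^2\phi$ with $\phi=\pi(i-\frac12)/(2k)$, $1\le i\le k$.

Every $\vartheta\in[0,\pi/2]$ has a nearest grid angle with $|\vartheta-\phi|\le\pi/(4k)\le\sin2\phi$. The chi-square bound on $d$ then gives

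$$
d(\sin^2\vartheta,\sin^2\phi)\le\frac{4\sin^2(\vartheta-\phi)\sin^2(\vartheta+\phi)}{\sin^22\phi}\le\frac{\pi^2}{u_j}.
$$

For arbitrary angles in $[0,\pi/2]$, Jensen's inequality gives

$$
d(\sin^2\vartheta,\sin^2\vartheta')\ge-2\log\cos(\vartheta-\vartheta')\ge(\vartheta-\vartheta')^2 .
$$

Suppose the sum in the lemma lies in $[y+l,y+l+1)$ for an integer $l\ge0$. By the second display, the grid vector nearest to the empirical means belongs to a deterministic set of $O((y+l)^{|A|/2})$ vectors. By the first, its log-likelihood ratio against $\mu$ is at least $y+l-2\pi^2$. Apply Ville's inequality to each vector and sum over $l$. ∎

**Proof of Lemma 4.3.** We first extend (A.1) to $\ell\in[y/3,3y]$ by splitting $[0,\ell]$ into unit intervals. Two adjacent intervals both contain an exceedance with probability $o(\lambda(y))$, by (A.1) for lengths $1$ and $2$. For nonadjacent intervals, $X(r)+X(r')$ has variance at most $2+2e^{-1/2}<4$. The Borell–TIS inequality therefore bounds the joint probability by $e^{-(1+c)y}$ for some $c>0$. Bonferroni's inequalities give the extension.

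Now discard the zero weights. Each increment of $M$ has a centered two-point conditional law, so successive interval exits of a Brownian motion $\mathbb B$ realize $M_k=\mathbb B(\tau_k)$. Here $\tau_k-Q_k$ is a martingale with bounded conditional variances.

Use Kolmogorov's inequality on dyadic ranges and Gaussian tail bounds. Outside an event of probability $O(q^{-c})$,

$$
|\tau_k-Q_k|\le Q_k^{2/3}\ \ (Q_k\ge q/2),\qquad |\mathbb B(u')-\mathbb B(u)|\le u^{2/5}\ \ (u\ge q/2,\ |u'-u|\le2u^{2/3}),
$$

and $|\mathbb B(u)|\le u$ for $u\ge q/2$. The maxima of $M_k/\sqrt{Q_k}$ and $\mathbb B(u)/\sqrt u$ over $[q,qe^\ell]$ then differ by $O(q^{-1/10})$. Both errors are negligible because $q\ge e^{y^2}$. Finally, $e^{-r/2}\mathbb B(e^r)$ has the law of $X$. ∎

**Proof of Theorem 5.1.** We examine a time at which two heavily sampled arms are preferred to $j$. Let $a_0\ge\log(1/c_0)$ be an integer, and suppose $N_{t,j}\le te^{-a_0}$. This forces $c_0t\ge1$.

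Outside an event of probability $e^{-Kc_0t}$, Lemma 4.1 gives a time $s<t$ at which the leader $b$ and the challenger have more than $c_0t$ pulls. Neither is $j$. Since $\mu_b\le\mu_j$,

$$
g(L+\log c_0)\le P_s(j)\le N_{s,b}\,d(\widehat\mu_{s,b},\mu_b)+N_{s,j}\,d(\widehat\mu_{s,j},\mu_j)+g(\log N_{s,j}).
$$

Apply Lemma 4.2 with $N_{s,j}\in[te^{-a-1},te^{-a}]$ and $O(1)$ boxes for the leader. For every penalty, this gives

$$
\mathbb P(N_{t,j}\le te^{-a_0})\le e^{-Kc_0t}+C\sum_{a_0\le a\le L}(1+y_a)e^{-y_a},\qquad y_a=g(L+\log c_0)-g(L-a).\tag{B.1}
$$

We may assume $1/t\le u\le c_0/e$, since the theorem is otherwise trivial. Take $a_0=\lfloor\log(1/u)\rfloor$, and use $y_a\ge\kappa(a+\log c_0)$ and $t\ge1/u$. ∎

## C Regular Sample Paths and Escape from a Trap

In Appendices C–E, $\kappa=0$ and all means equal $p$. Fix $\varepsilon\in(0,\frac12]$ and let $t\to\infty$. Positive constants $c,C$ may depend on $K,\beta,p,g,\varepsilon$.

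### C.1 Scales

Let $S_j(n)$ be the sum of the first $n$ rewards of arm $j$, each centered and divided by $\sqrt{p(1-p)}$. Write

$$
Z_j(n)=\frac{S_j(n)}{\sqrt n},\qquad Z_{s,j}=Z_j(N_{s,j}),\qquad Y_{s,j}=\frac{Z_{s,j}}{\sqrt{N_{s,j}}},\qquad h=\log\Lambda .
$$

Define $r_\varepsilon$ by $\Phi(r_\varepsilon)=\varepsilon\Phi(L)$. For $r\in[r_\varepsilon,L]$,

$$
r\ge\varepsilon L,\qquad L-r\le\Lambda\log\tfrac1\varepsilon,\qquad g(L)-g(r)\le\log\frac{\Phi(L)}{\Phi(r)},\qquad g'(r)\le\frac1{\varepsilon\Lambda}.\tag{C.1}
$$

The first bound follows from convexity of $\Phi$. The function $\Phi(r)e^{-g(r)}=\int_0^re^{g(r-a)-g(r)}da$ is nondecreasing by concavity of $g$. This gives the third bound for all $0<r\le L$. It also gives $(\log\Phi)'\ge1/\Lambda$, and hence the second. The same integral is at most $1/g'(r)$, which gives the fourth.

For integers $m\le0$, put $r_m=L+mh$ and $t_m=\lfloor e^{r_m}\rfloor$, keeping only indices with $r_m\ge r_\varepsilon$. We use the following terms.

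- *Block* $m\le-1$ is the range $(t_m,t_{m+1}]$, of counts or of times. Its *core* is $[h^6t_m,\ h^{-6}t_{m+1}]$.
- A count or time is *peripheral* if it is at most $t$ and within a factor $h^7$ of some $t_m$.
- A count is *admissible* if it lies in $[e^{r_\varepsilon-4h},t]$. Such counts exceed $t^{\varepsilon/2}$.

Let $\mathcal G_m$ be generated by the first $t_m$ rewards of every arm and the first $t_m$ coins. It determines the run up to time $t_m$.

### C.2 The Regular Event

**Lemma C.1.** With probability tending to one, the following event $\mathcal E$ holds.

**(E1)** For all integers $n\ge t^{\varepsilon/4}$, we have $T(n)<C_0n$ and $|\sum_{s\le n}U_s-\beta n|\le n^{2/3}$. In particular, at every time $s\ge t^{\varepsilon/3}$, two arms have more than $c_0s$ pulls.

**(E2)** For admissible counts with $|\log(n/n')|\le h^{-4}$, we have $|Z_j(n)-Z_j(n')|\le1/h$.

**(E3)** For every $r\in[r_\varepsilon,L]$ and all counts $n_j'\le n_j\le t$ whose logarithms are within $4h$ of $r$,

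$$
\sum_j\Bigl[Z_j(n_j)^2+\Bigl(Z_j(n_j')-\sqrt{n_j'/n_j}\,Z_j(n_j)\Bigr)^2\Bigr]\le2\log(1+L-r)+C\log h .
$$

**(E4)** At peripheral counts, $Z_j(n)^2<2h+\frac12\log h$. At peripheral times $s$, any two arms with more than $c_0s$ pulls satisfy $Z_{s,i}^2+Z_{s,j}^2<2h+\frac12\log h$.

The right side of (E3) is at most $2h+C\log h$. Thus one extreme fluctuation leaves no room for another nearby. We call the differences in (E3) *bridge terms*.

By (E3), $|Z_j(n)|\le2\sqrt h$ at admissible counts. For such counts and $Y_{s,i}\ge Y_{s,j}$, Taylor expansion of $d$ gives

$$
\begin{aligned}
2W_s(i,j)&=\frac{N_{s,i}N_{s,j}}{N_{s,i}+N_{s,j}}(Y_{s,i}-Y_{s,j})^2+O(t^{-c}),\\
2N_{s,j}\,d(\widehat\mu_{s,j},p)&=Z_{s,j}^2+O(t^{-c}).
\end{aligned}\tag{C.2}
$$

**Proof of Lemma C.1.** Lemma 4.1 and Hoeffding's inequality give (E1).

For (E2), take a grid of admissible counts with logarithmic mesh $h^{-4}$. It has $O(\Lambda h^4)$ points. By Hoeffding's maximal inequality, $Z_j$ oscillates by more than $1/(3h)$ on a given cell with probability at most $e^{-ch^2}$. A union bound applies because $\Lambda=e^h$.

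For (E3), first fix the counts. The $2K$ quantities being squared have covariance matrix at most the identity. Each unit linear combination is a sum of independent centered terms of size $O(t^{-c})$. Bernstein's inequality on a $1/h$-net of the unit sphere shows that their squared norm exceeds $2y$ with probability at most $h^{O(1)}e^{-y}$, for $y\le2h$.

For each of the $O(\Lambda)$ values $a=\lfloor L-r\rfloor$, there are $h^{O(1)}$ tuples of grid counts. Take $y=\log(1+a)+C\log h$ with $C$ large, and use $\sum_a(1+a)^{-1}=O(h)$. Then (E2) extends the bound from the grid to all counts.

Finally, (E4) involves $O(\Lambda h^{-1}\log h)$ boxes of counts. By (C.2) and Lemma 4.2, each contributes probability $O(h^{3/4}/\Lambda)$. ∎

### C.3 Escape from a Trap

Set $w=h^{-4}$ if $K=3$. If $K>3$, set $w=C_1/h$, where the constant $C_1$ is chosen in the next proof.

**Lemma C.2 (Escape requires every index to be high).** Work on $\mathcal E$. Let $n\le t/2$ lie in block $m$, and let $y\ge\max\{h/2,\log(1+L-\log n)\}$. Suppose arm $j$ is outside the two most sampled arms at time $t_m$, and

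$$
Z_j(n')\le-\sqrt{2y}\qquad\text{for all }n'\in[n,(1+w)n].
$$

If $N_{t',j}>(1+w)n$ for some $t'\le t$, then at some time $s<t'$ we have $N_{s,j}\le(1+w)n$, $N_{s,B_s}\ge h^5n$, and

$$
P_s(i)\ge y+g(\log n)-O(1/h)\qquad\text{for all }i\ne B_s .
$$

**Proof.** We classify the pulls of $j$ by the leader's count. Consider a time $s$ just before a pull of $j$, with $N_{s,j}\in[n,(1+w)n]$, and drop the subscript $s$. By (E3), every arm $i\ne j$ with $N_i\ge ne^{-2h}$ satisfies

$$
|Y_i|\le C\sqrt{\log h/\min\{N_i,nh^6\}}.\tag{C.3}
$$

For $N_i>ne^{4h}$, this uses only $|Z_i|\le2\sqrt h$.

By (E1), some arm $k\ne j$ has more than $c_0s$ pulls. Then (C.3) gives $\sqrt{N_j}(Y_k-Y_j)\ge\sqrt h/2$. So $j$ is not the leader and must be the challenger. Let $b$ be the leader and $x=N_b/N_j$.

*Case $h^{-1/2}\le x\le h^5$.* Since $Y_b\ge Y_k$, (C.2) gives $W(b,j)\ge c\sqrt h$. One of the two most sampled arms at time $t_m$, say $i$, differs from $b$ and $j$. It has at least $ne^{-2h}$ pulls, so $W(b,i)\le C\log h$ by (C.3). By (C.1), its penalty exceeds that of $j$ by at most $\log(1/\varepsilon)$. Thus $j$ is not the challenger, and this case is impossible.

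*Case $h^{-5}\le x<h^{-1/2}$.* Here $N_b<c_0s$, so $k\ne b$. Put $v=\sqrt{N_b}(Y_b-Y_k)$, which lies in $[0,C\sqrt{\log h}]$. Up to errors $O(t^{-c})$,

$$
2W(b,k)\le v^2,\qquad 2W(b,j)\ge\frac{(v+\sqrt{xh}/2)^2}{1+x}\ge v^2+\frac{xh}8 .
$$

Since $P(j)\le P(k)$,

$$
xh/16\le g(\log N_k)-g(\log N_j)+O(t^{-c}).
$$

Hence $x\le C/h$, with $C$ independent of $C_1$. If $K=3$, both $j$ and $k$ have more than $c_0s$ pulls. The right side is then $O(1/\Lambda)$ by (C.1), so this case is impossible.

Consequently, either $x>h^5$ or $x\le x_0$, where $x_0=h^{-5}$ for $K=3$ and $x_0=C/h$ otherwise. The second alternative occurs at most $T(2x_0n)<2C_0x_0n$ times. This is less than $wn/2$ for a suitable $C_1$, so one of the pulls has $x>h^5$.

For that pull, (C.2) and (C.3) give $W(b,j)\ge y-O(1/h)$. The claim follows because $j$ minimizes the index. ∎

## D Proof of Theorem 5.2

The statement about $N_{t,(2)}$ is Lemma 4.1. We bound the other deficits from both sides.

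**Upper bound.** The function $D(a)=g(L)-g(L-a)$ is nondecreasing and convex, with $D(0)=0$ and $\int_0^Le^{-D}=\Lambda$. If $3\Lambda\le L$, it follows that $D(3\Lambda)\ge1$, and so $D(a)\ge a/(3\Lambda)$ for $a\ge3\Lambda$. With $a_0=\lceil12\Lambda h\rceil$, the sum in (B.1) is empty or $O(1/\Lambda)$. Thus $\log(t/N_{t,(K)})\le a_0$ with probability tending to one.

**Finding $K-2$ traps.** Take $\varepsilon=\frac12$, so that $L-r_\varepsilon\ge\Lambda/2$. For $l=1,\dots,K-2$, let stretch $l$ consist of the blocks with

$$
\tfrac12\Lambda e^{-lh^{3/4}}<|m|h\le\tfrac12\Lambda e^{-(l-1)h^{3/4}} .
$$

In these blocks, put $y_m=\log(|m|h)+\frac98\log h$, so that $y_m\sim h$.

Scan the blocks in increasing order. In block $m$, choose the first arm $j$ that is outside the two most sampled at time $t_m$ and was not selected in an earlier stretch. Such an arm exists, and the choice is $\mathcal G_m$-measurable. Call the block *successful* if some $n$, with $n-t_m$ in the core, satisfies

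$$
S_j(n')-S_j(t_m)\le-\sqrt{2(y_m+1)n'}\qquad\text{for all }n'\in[n,(1+w)n].
$$

At the first success in a stretch, select that arm and move to the next stretch.

Apply Lemma 4.3 at level $y_m+A$, with $A$ a large constant. At the first crossing $n$, the displayed requirement has slack at least $cA\sqrt{n/h}$. The sum of the next $wn$ increments has variance $O(n/h)$. By Kolmogorov's inequality, the requirement persists with probability at least $\frac12$. Hence

$$
\mathbb P(\text{success}\mid\mathcal G_m)\ge ch\lambda(y_m)\ge ch^{-5/8}/|m|.
$$

These bounds sum to at least $ch^{1/8}$ over each stretch. So $K-2$ distinct arms are selected with probability tending to one.

**The traps hold.** Suppose $j$ is selected in block $m$, that $\mathcal E$ holds, and that $N_{t,j}>t_{m+1}$. Since $|S_j(t_m)|\le2\sqrt{ht_m}$, Lemma C.2 applies with $y=y_m$.

At the resulting time $s$, let $b$ be the leader, and let $i\ne b$ have more than $c_0s$ pulls. Both differ from $j$, and $W_s(b,i)\ge y_m-1$ by (C.1). Put $A'=\{b\}$ if $N_{s,i}>h^5N_{s,b}$, and $A'=\{b,i\}$ otherwise. By (C.2),

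$$
\sum_{k\in A'}Z_{s,k}^2\ge2y_m-3 .
$$

Since also $Z_j(n)^2\ge2y_m$, (E3) forces $N_{s,b}>ne^{3h}$. Deleting the first $t_{m+1}$ rewards of each arm therefore changes this sum by $o(1)$.

Conditionally on $\mathcal G_{m+1}$, apply Lemma 4.2 at level $y_m-2$ to the remaining rewards. There are $O(|m|h\log h)$ possible boxes, so the probability of such a deviation is at most

$$
C|m|h\log h\cdot he^{-y_m}=Ch^{-1/8}\log h\to0 .
$$

Selection in block $m$ is $\mathcal G_{m+1}$-measurable, and at most $K-2$ selections occur. Thus, with probability tending to one, every selected arm has

$$
\log(t/N_{t,j})\ge\tfrac12\Lambda e^{-Kh^{3/4}}-h=\Lambda^{1-o(1)}.\qquad∎
$$

## E Proof of Theorem 5.3

Now $K=3$. We express releases through two martingales, prove a Poisson limit for traps and releases, and then locate the starved arm.

### E.1 The Two Active Arms

For distinct arms $i,k$, define

$$
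\begin{aligned}
F_s(i,k)&=\sqrt{\frac{N_{s,i}N_{s,k}}{N_{s,i}+N_{s,k}}}\,(Y_{s,i}-Y_{s,k}),\\
F'_s(i,k)&=\frac{(1-\beta)S_i(N_{s,i})-\beta S_k(N_{s,k})}{\sqrt{(1-\beta)^2N_{s,i}+\beta^2N_{s,k}}} .
\end{aligned}
$$

Each is the inner product of $z=(Z_{s,i},-Z_{s,k})$ with a unit vector having positive entries.

**Lemma E.1 (Martingale form of an extreme contrast).** Work on $\mathcal E$. Let $s$ lie in a block, and suppose the third arm has at most $s/h^4$ pulls. If $F_s(i,k)$ or $F'_s(i,k)$ is at least $\sqrt{2h}$, then both are positive, both entries of $z$ exceed $c\sqrt h$, and

$$
F_s(i,k)^2-F_s'(i,k)^2=O(h^{-1/3}).
$$

**Proof.** We show that $i$ has led for almost the whole run. By (E1), arms $i$ and $k$ have more than $c_0u$ pulls at all times $u\in[s/h,s]$. In particular, both unit vectors have entries bounded away from zero.

By (E3), the component of $z$ orthogonal to the vector attaining $\sqrt{2h}$ is $O(\sqrt{\log h})$, and so are the bridge terms. This proves the claim about the entries of $z$. The bridge term for counts $N_{u,i}\le N_{s,i}$ equals $\sqrt{N_{u,i}}(Y_{u,i}-Y_{s,i})$, and similarly for $k$. Therefore

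$$
Y_{u,i}-Y_{u,k}\ge c\sqrt{h/s}-C\sqrt{(\log h)/u}>0\qquad\text{for }C's(\log h)/h\le u\le s,
$$

with a large constant $C'$.

At all but $T(s/h^4)=O(s/h^4)$ of these times, $i$ is the leader and $k$ is the challenger. By (E1), the fractions $N_{s,i}/s$ and $N_{s,k}/s$ are within $O((\log h)/h)$ of $\beta$ and $1-\beta$.

At these exact proportions, both unit vectors equal $(\sqrt{1-\beta},\sqrt\beta)$. The angle between them is thus $\phi=O((\log h)/h)$, and

$$
F_s(i,k)-F'_s(i,k)=O\bigl(\sqrt h\,\phi^2+\phi\sqrt{\log h}\bigr).
$$

Both statistics are $O(\sqrt h)$, which completes the proof. ∎

### E.2 Traps, Releases and Their Poisson Limit

Let $J_m$ be a least-sampled arm at time $t_m$, and let $i,k$ be the other two. Put $\widetilde S_j(n)=S_j(\max\{n,t_m\})-S_j(t_m)$. Given $\mathcal G_m$, consider these martingales $M$, with variance clocks $Q$:

- For each arm $j$, take $M=-\widetilde S_j(n)$ and $Q=n-t_m$, indexed by the counts $n$ in block $m$.
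- Take $M=(1-\beta)\widetilde S_i(N_{s,i})-\beta\widetilde S_k(N_{s,k})$ and $Q=(1-\beta)^2(N_{s,i}-t_m)_++\beta^2(N_{s,k}-t_m)_+$, indexed by the times $s$ in block $m$. Do the same with $i$ and $k$ exchanged.

With $h^*=h+\frac12\log(h/4\pi)$, the *mark* of such a martingale is

$$
\max_{Q\text{ in the core}}\frac{(M_+)^2}{2Q}+g(r_m)-g(L)-h^* .
$$

The *trap mark* $\alpha_m$ is the mark of arm $J_m$. The *stray mark* $\sigma_m$ is the larger of the other two single-arm marks. The *release mark* $\rho_m$ is the larger of the two pair marks. The *position* of block $m$ is $x_m=\Phi(r_m)/\Phi(L)$.

Call a mark *relevant* if it is at least $-\log\log h$. On $\mathcal E$ and in the core, $M/\sqrt Q$ is within $O(h^{-2})$ of the corresponding $-Z_j$ or $F'$. So a relevant mark gives a squared statistic of at least $2h+\log h-O(\log\log h)$, which is above the level in (E4).

**Lemma E.2 (Poisson limit).** The point processes $\{(x_m,\alpha_m)\}$ and $\{(x_m,\rho_m)\}$ converge jointly, above every fixed height, to independent Poisson processes on $[\varepsilon,1]\times\mathbb R$. Their intensities are $dx\,e^{-v}dv$ and $2\,dx\,e^{-v}dv$, respectively.

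**Proof.** We compute the conditional rates and exclude simultaneous marks. By (C.1),

$$
x_{m+1}-x_m\sim h\Lambda^{-1}e^{g(r_m)-g(L)}.
$$

Also $\lambda(h^*+u)\sim e^{-u}/\Lambda$ for bounded $u$. Lemma 4.3 therefore gives, for each martingale and fixed $v$,

$$
\mathbb P(\text{mark}>v\mid\mathcal G_m)=(1+o(1))\,e^{-v}(x_{m+1}-x_m).\tag{E.1}
$$

To apply the lemma to a pair martingale, extend it beyond the block by independent increments. This changes its mark only if $N_{t_{m+1},i}+N_{t_{m+1},k}\le c_0t_{m+1}$. By Lemma 4.1, the resulting errors in (E.1), summed over all blocks, have expectation $o(1)$.

On $\mathcal E$, (E3) prevents a trap mark and a pair mark from both being relevant in one block.

Suppose next that $F_s'(i,k)\ge\sqrt{2h}$. By (E3), $z$ is within $O(\sqrt{\log h})$ of a vector with positive entries, and the bridge terms are $O(\sqrt{\log h})$. At all times $u\le s$ in the block, it follows that $Z_{u,i}\ge-C\sqrt{\log h}$ and $Z_{u,k}\le C\sqrt{\log h}$. Hence $F_u'(k,i)\le C\sqrt{\log h}$. So the two pair marks cannot both be relevant either.

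Thus the probability of any overlap tends to zero. Stopping at the first overlap shows that the sum of the conditional overlap probabilities tends to zero in probability. We may therefore discard overlaps and apply the Poisson theorem of Appendix A. It gives three independent processes of intensity $dx\,e^{-v}dv$, two of which form the releases. ∎

In the limit, say that a trap *survives* if it is higher than every release to its right.

**Lemma E.3 (The first surviving trap).** The position $R_\varepsilon$ of the leftmost surviving trap satisfies

$$
\mathbb P(R_\varepsilon>x)=\Bigl(\frac{2-2x}{2+x-3\varepsilon}\Bigr)^{1/3},\qquad\varepsilon\le x<1 .
$$

In particular, a surviving trap exists almost surely. The same is true if $[\varepsilon,1]$ is replaced by any interval.

**Proof.** We condition on the highest point. Consider an interval of length $a$ carrying both processes, followed by an interval of fixed length $b$ carrying only releases. Let $G(a)$ be the probability that no trap survives. Listed by decreasing height, the points have i.i.d. types and positions.

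If the highest point is a trap, it survives. If it is a release in the second interval, no trap survives. If it is a release at distance $u$ before the end of the first interval, it removes every trap to its left and leaves the same problem with length $u$. Hence

$$
(3a+2b)\,G(a)=2b+2\int_0^aG(u)\,du .
$$

This gives $G(0)=1$ and $G'=-G/(3a+2b)$, so $G(a)=\bigl(2b/(3a+2b)\bigr)^{1/3}$. Take $a=x-\varepsilon$ and $b=1-x$. Letting $b\downarrow0$ gives existence. ∎

### E.3 From Marks to Pull Counts

Put $\eta=h^{-1/4}$. If $\alpha_m$ is attained at count $n$, let $\nu_m=(1+h^{-4})n$. Then $\nu_m\le2h^{-6}t_{m+1}$. The next three lemmas are deterministic on $\mathcal E$.

**Lemma E.4 (Traps hold).** Suppose $\alpha_m$ is relevant and $N_{t',J_m}>\nu_m$ for some $t'\le t$. Then some block $m'\ge m$ with $t_{m'}<t'$ has $\rho_{m'}\ge\alpha_m-\eta$. At some time in that block, both arms other than $J_m$ have more than $c_0t_{m'}$ pulls and $|Z|\ge c\sqrt h$.

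**Proof.** By (E2), Lemma C.2 applies with $y=\alpha_m+h^*+g(L)-g(r_m)-O(h^{-1/2})$. It gives a time $s<t'$, in a block $m'\ge m$, with $N_{s,J_m}\le\min\{\nu_m,s/h^4\}$. The leader $i$ and the remaining arm $k$ satisfy

$$
W_s(i,k)\ge\alpha_m+h^*+g(L)-g(r_{m'})-O(h^{-1/2}).
$$

If $m'>m$, then $\nu_m<c_0t_{m'}$, so $J_{m'}=J_m$ in every case. By (E4), $s$ is not peripheral. The pair clock is of order $s$ and hence lies in the core. Lemma E.1 and (C.2) now give both conclusions. ∎

**Lemma E.5 (Releases push).** Suppose $\rho_m$ is relevant and $N_{t_{m+1},J_m}\le t_{m-1}$. Then at some time $s$ in block $m$, arm $J_m$ is not the leader and

$$
P_s(J_m)\ge\rho_m+h^*+g(L)-\eta/2 .
$$

**Proof.** Let the ordered pair $(i,k)$ attain $\rho_m$ at time $s_0$. Both arms have more than $c_0s_0$ pulls, so the pair clock is of order $s_0$.

By (E1), there is a time $s\in[s_0,s_0+C_0t_{m-1}]$, still in the block, at which $J_m$ is neither leader nor challenger. By (E2), $F'_s(i,k)=F'_{s_0}(i,k)+O(1/h)$. Lemma E.1 shows that $i$ is the leader and $k$ is the challenger, with

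$$
P_s(k)\ge\rho_m+h^*+g(L)-O(h^{-1/3}).
$$

Finally, $P_s(J_m)\ge P_s(k)$. ∎

Call block $m$ *covered* if some $l<m$ has a relevant trap mark with $\alpha_l>\rho_{m'}+\eta$ for all $l\le m'<m$.

**Lemma E.6 (Stray marks do not trap).** If block $m\le-2$ is covered and $\sigma_m$ is relevant, then both arms other than $J_m$ have more than $t_{m+1}$ pulls at time $t_{m+2}$.

**Proof.** Let $l$ cover $m$. Lemma E.4 gives $N_{t_m,J_l}\le\nu_l$, so $J_m=J_l$.

Suppose $N_{t_{m+2},J_l}>\nu_l$. Then Lemma E.4 applies with $m'\in\{m,m+1\}$, so both other arms have $|Z|\ge c\sqrt h$ at counts in $[c_0t_m,t_{m+2}]$. One of them also has $Z^2\ge2h$ at a count in block $m$, because $\sigma_m$ is relevant. Combining that value with the bound for the other arm contradicts (E3).

Thus $N_{t_{m+2},J_m}\le\nu_l$, and (E1) gives the claim. ∎

By Lemmas E.2 and E.3, the block at any fixed position $x\in(\varepsilon,1)$ is covered with probability tending to one. Being covered is $\mathcal G_m$-measurable. By (E.1) and dominated convergence, for fixed $v$,

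$$
\mathbb P(\text{some uncovered block has }\sigma_m>v)\le Ce^{-v}\sum_m(x_{m+1}-x_m)\,\mathbb P(m\text{ uncovered})\to0.\tag{E.2}
$$

### E.4 Counts Below the First Block

Fix $A>0$, and write $E_j(n)=n\,d(\widehat\mu_j(n),\mu_j)$, where $\widehat\mu_j(n)$ is the mean of the first $n$ rewards of arm $j$. Let $\mathcal A$ be the event

$$
E_j(n)+g(\log n)\le h^*+g(L)-A\qquad\text{for all }j\text{ and all }n\le e^{r_\varepsilon+h}.
$$

Apply Lemma 4.2 to one arm on the box $[e^{r-1},e^r]$. With $D=g(L)-g(r)$, the failure probability is at most $Ce^A\Lambda^{-1}\sqrt{1+D}\,e^{-D}$.

Compare the sum over $r$ with an integral, and substitute $x=\Phi(r)/\Phi(L)$. Here $dx=\Lambda^{-1}e^{-D}dr$ and $D\le\log(1/x)$. This gives, with $C$ independent of $\varepsilon$ and $A$,

$$
\limsup_{t\to\infty}\mathbb P(\mathcal A^c)\le Ce^A\int_0^{2\varepsilon}\sqrt{1+\log(1/x)}\,dx.\tag{E.3}
$$

We also need to pass from $E_j$ to the index. If $j\ne B_s$ has count $n$ and $\widehat\mu_{s,B_s}\le\mu_j+u$ for a small $u\ge0$, then

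$$
W_s(B_s,j)\le n\,d(\widehat\mu_{s,j},\mu_j+u)\le E_j(n)+C\bigl(u\sqrt{nE_j(n)}+nu^2\bigr).\tag{E.4}
$$

The first inequality is the definition of $W$. The second uses Pinsker's inequality and the identity

$$
d(x,q')=d(x,q)+d(q,q')+(x-q)(\operatorname{logit}q-\operatorname{logit}q').
$$

Suppose $\mathcal E\cap\mathcal A$ holds and, at the time $s$ of Lemma E.5, the count $n$ of $J_m$ is below the first block. Then $s/n\ge e^h$, and we may take $u=C\sqrt{h/s}$. Since $g$ is Lipschitz, $E_{J_m}(n)\le C(h+\log(s/n))$. The error in (E.4) is therefore $o(1)$, and Lemma E.5 forces

$$
\rho_m\le-A+o(1).\tag{E.5}
$$

### E.5 Locating the Starved Arm

Let $m_0$ be the first block and $m_1$ the block with the highest release mark. For $k\ge2$, let $m_k$ carry the highest release mark to the right of $m_{k-1}$. Let $k^*$ be the first $k$ for which some block between $m_{k-1}$ and $m_k$ has a trap mark above $\rho_{m_k}$. Let $m^*$ be the leftmost such block.

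In the Poisson limit, this procedure finds the leftmost surviving trap after finitely many steps. It depends on finitely many points, with distinct heights and distinct interior positions. Hence $x_{m^*}\Rightarrow R_\varepsilon$, and $v^*=\rho_{m_{k^*}}-1$ is tight.

By Lemma E.2 and (E.2), the following hold with probability tending to one:

- Every mark above $v^*$ is relevant.
- Trap and release marks above $v^*$ differ pairwise by more than $\eta$. They lie more than two blocks from each other and from the ends.
- Every block with a stray mark above $v^*$ is covered.

Assume these properties, together with $\mathcal E\cap\mathcal A$ and $\rho_{m_1}>1-A$.

Consider a block $m=m_k$ with $1\le k\le k^*$. Call it *incomplete* if $N_{t_{m+1},J_m}\le t_{m-1}$. Otherwise it is *complete*, and by (E1) every arm has more than $t_{m-1}$ pulls at its end.

Let $m=m_k$ be the first incomplete block among them, if there is one. Let $n$ be the count of $J_m$ at the time $s$ of Lemma E.5. This count lies in a block $m'\le m-2$. For $k=1$, this follows from (E.5). For $k>1$, completeness of $m_{k-1}$ gives the stronger statement $m'\ge m_{k-1}-1$.

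The leader has at least $c_0e^hn$ pulls, so (C.2) and Lemma E.5 give $Z_{J_m}(n)<0$ and

$$
Z_{J_m}(n)^2/2+g(\log n)\ge\rho_m+h^*+g(L)-\eta/2-O(1/h).
$$

By (E4), $n$ is not peripheral. So the mark of arm $J_m$ in block $m'$ is at least $\rho_m-\eta$. Since $s>t_{m'+2}$, Lemma E.6 shows that this is not a stray mark. Therefore $\alpha_{m'}\ge\rho_m-\eta$.

By separation, $\alpha_{m'}>\rho_{m_k}$ and $m'$ lies between $m_{k-1}$ and $m_k$. The definitions of $k^*$ and $m^*$ now force $k=k^*$ and $m'\ge m^*$.

On the other hand, $\alpha_{m^*}$ exceeds every release mark from block $m^*$ onward by more than $\eta$. Lemma E.4 gives $N_{t,J}\le\nu_{m^*}$ for $J=J_{m^*}$. Thus $J_{m_{k^*}}=J$, and block $m_{k^*}$ is indeed incomplete. The preceding argument applies to it, with $m'=m^*$. We have found a count $n$ in block $m^*$ such that

$$
Z_J(n)\le-\sqrt{2h},\qquad n\le N_{t,J}\le\nu_{m^*} .
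$$

By (E1), $J$ is the least-sampled arm at time $t$. Hence $\Phi(\log N_{t,(3)})/\Phi(L)=x_{m^*}+o(1)$.

Put $\nu=\lfloor\nu_{m^*}\rfloor$. By (E2), $Z_J(\nu)\le-\sqrt{2h}$. Then (E3) gives

$$
Z_J(n')=\sqrt{n'/\nu}\,Z_J(\nu)+O(\sqrt{\log h})\qquad\text{for }n\le n'\le\nu .
$$

So $Z_{t,J}\le Z_J(n)+O(\sqrt{\log h})$. Together with the upper bound in (E3), this yields $Z_{t,J}=-(1+o(1))\sqrt{2h}$. The other arms have more than $c_0t$ pulls, while $N_{t,J}\le2t/h^6$. One of them is therefore the leader, and (C.2) gives $W_t(B_t,J)\sim h$.

The limiting probability that our assumptions fail is at most the right side of (E.3) plus $\exp(-e^{A-1})$. Let $t\to\infty$, then $\varepsilon\downarrow0$, and then $A\to\infty$. Lemma E.3 completes the proof. ∎

## F Proof of Theorem 6.1

Let $j$ be the uniformly chosen best arm. Under $\mathbb P_0$, all arms are identical and $j$ is independent of the run. We first record a stopping criterion and a coupling.

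**A stopping criterion.** Let $g(r)=r$ or $g=0$, and let $t\ge M\Delta^{-2}\log(1/\Delta)$ with $M$ a large constant. If $n_+\le c_0t$ and $n_+\Delta^2\to\infty$, then

$$
\mathbb P_\Delta\bigl(N_{\lfloor c_0t\rfloor,j}>n_+,\ \tau_\delta>t\bigr)\to0.\tag{F.1}
$$

Indeed, by Hoeffding's maximal inequality, with probability tending to one every empirical mean based on at least $n_+$ rewards is within $\Delta/4$ of its true mean. Lemma 4.1 gives a time in $(c_0t,t)$ at which the leader and the challenger both have more than $c_0t$ pulls. The leader must then be $j$.

By Pinsker's inequality, the evidence against the challenger is at least $ct\Delta^2$. The evidence against every other arm is therefore at least $ct\Delta^2-\log t$, which exceeds the stopping threshold.

**A coupling.** If $n_-\Delta^2\to0$, Pinsker's inequality lets us couple $\mathbb P_\Delta$ and $\mathbb P_0$ so that the first $\lfloor n_-\rfloor+1$ rewards of $j$ agree with probability $1-o(1)$. Use the same coins and the same rewards for the other arms. The two runs then agree as long as $j$ has at most $n_-$ pulls.

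Under $\mathbb P_0$, the probability of stopping with a leader other than any fixed arm is at most $\delta$. This follows from Appendix A by continuity in $\mu$ at finite horizons. Summing over arms gives $\mathbb P_0(\tau_\delta<\infty)\le K\delta/(K-1)\le2\delta$. Uniformly in $t$, we obtain

$$
\begin{aligned}
\mathbb P_\Delta(N_{t,j}\le n_-)&=\mathbb P_0(N_{t,j}\le n_-)+o(1),\\
\mathbb P_\Delta(\tau_\delta>t)&\ge\mathbb P_0(N_{t,j}\le n_-)-2\delta-o(1).
\end{aligned}\tag{F.2}
$$

**Part (a).** Take $n_+=\Delta^{-2}\sqrt{\log(1/\Delta)}$ in (F.1). Apply Theorem 5.1, whose constant does not depend on $\Delta$.

**Part (b).** Let $t=\lceil\Delta^{-2}e^{(\log(1/\Delta))^\gamma}\rceil$, fix $\gamma'\in(\gamma,1)$, and put $n_-=te^{-L^{\gamma'}}$. Then $n_-\Delta^2\to0$. Here $\Lambda=L$, so Theorem 5.2 gives $\mathbb P_0(N_{t,j}\le n_-)\to(K-2)/K$. Apply (F.2).

**Part (c).** Let $t=\lfloor\Delta^{-2\theta}\rfloor$. Fix $\gamma\in(0,\frac14)$ with $\gamma^3<1/\theta$ and $1/\theta+\gamma^3<1-\gamma$. Put

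$$
n_\pm=\Delta^{-2}t^{\pm\gamma^3},\qquad t'=\lfloor t^{1-\gamma}\rfloor .
$$

By Theorem 5.3 and (F.2),

$$
\liminf\mathbb P_\Delta(\tau_\delta>t)\ge\tfrac13\,\mathbb P(R\le1/\theta-\gamma^3)-2\delta .
$$

For the upper bound, consider the event $\mathcal H$ that the count of $j$ stays in $[n_-,n_+]$ throughout $[t',c_0t]$. We show that it is unlikely. Put $v=2\log\gamma$ and $\varepsilon=\frac12$.

First, apply Lemma 4.2 on $O(\gamma^3L)$ boxes. Outside an event of probability $C\gamma$,

$$
E_j(n)\le h^*+v-1\qquad\text{for all }n\in[n_-,n_+].
$$

Second, form the pair marks of Appendix E for the two arms of mean $p$. Property (E1) holds on any instance, and (E2) and (E3) hold for these two arms. The proofs of (E.1) for pair marks and of Lemmas E.1 and E.5 use nothing about the third arm except its count. They therefore apply with $j$ in place of $J_m$.

There are $(1+o(1))\gamma L/h$ blocks inside $[t',c_0t]$. By (E.1), the probability that none has a release mark above $v$ is at most $e^{-1/\gamma}+o(1)$.

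On $\mathcal H$, such a release gives $W_s(B_s,j)\ge h^*+v-o(1)$ at some time $s\in[t',c_0t]$, by Lemma E.5. But (E.4), with $u=C\sqrt{h/s}$, gives $W_s(B_s,j)\le h^*+v-1+o(1)$. This contradiction shows that

$$
\limsup\mathbb P_\Delta(\mathcal H)\le C\gamma+e^{-1/\gamma}.
$$

Outside $\mathcal H$, either $N_{t',j}<n_-$ or $N_{\lfloor c_0t\rfloor,j}>n_+$. By (F.1), (F.2) and Theorem 5.3,

$$
\limsup\mathbb P_\Delta(\tau_\delta>t)\le\frac13\,\mathbb P\Bigl(R\le\frac{1/\theta-\gamma^3}{1-\gamma}\Bigr)+C\gamma+e^{-1/\gamma}.
$$

Let $\gamma\downarrow0$ in both bounds. Since $\frac13\mathbb P(R\le1/\theta)=\psi(\theta)$, the proof is complete. ∎
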